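\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Stochastic $k$-Center on Trees with Independent Clients:\\ One Recurrence for Both Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agrawal, Saberi and Ye studied the placement of $k$ centers at the vertices of an $n$-vertex tree when each vertex requests service independently and the service radius is subject to a probabilistic constraint. They showed that the problem can be solved exactly in polynomial time, whether the centers are chosen before the requests (non-adaptive) or after them (adaptive), using a different dynamic program for each setting. We give one short proof for both. The two success probabilities are a maximum and a sum over the same family of sets, and a classical leaf elimination rule evaluates either one. The algorithm takes $O(k^2n^2\log n)$ arithmetic operations. This matches the original non-adaptive bound and improves the adaptive bound of $O(k^2n^6\log n)$.
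\end{abstract}

\section{Introduction}

A planner who does not know which clients will appear may want a service guarantee that holds with a prescribed probability. If the facilities must be built in advance, this is a chance constraint on their locations. If they can be placed once the clients are known, the best guarantee is a quantile of the optimal cost, called its value-at-risk. The first question asks us to optimize over placements. The second asks us to add up the probabilities of exponentially many scenarios, each with its own best placement. For the $k$-center problem on a tree with independent clients, we show that a single computation answers both.

We use the model of Agrawal, Saberi and Ye \cite{ASY}. The input is a tree on a set $V$ of $n$ vertices with nonnegative edge lengths and path metric $d$, an integer $1\le k\le n$, a risk level $0<\rho\le1$, and probabilities $p_v\in[0,1]$. The random client set $\tilde V$ contains each vertex $v$ independently with probability $p_v$. Any vertex may be a center, whether or not it is a client. A set $C\subseteq V$ \emph{covers} $S\subseteq V$ at radius $r\ge 0$ if every vertex of $S$ is within distance $r$ of a vertex of $C$.

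\paragraph{Non-adaptive stochastic $k$-center.}
Find the least $r$, and a set $C$ of at most $k$ vertices, such that $C$ covers $\tilde V$ at radius $r$ with probability at least $1-\rho$.

\paragraph{Adaptive stochastic $k$-center.}
Find the least $r$ such that, with probability at least $1-\rho$, some set of at most $k$ vertices covers $\tilde V$ at radius $r$. Here the covering set may depend on $\tilde V$.

\subsection{Summary of results}

We prove the main result of \cite{ASY}, the exact solution of both problems on trees, in the following form.

\begin{theorem}\label{thm:main}
On a tree metric with independent clients, the non-adaptive and the adaptive stochastic $k$-center problems can each be solved exactly with $O(k^2n^2\log n)$ arithmetic operations and comparisons. For rational input, the running time is polynomial in the input length.
\end{theorem}

The radius, the number of centers and the risk level are all respected exactly. The bounds in \cite{ASY} are $O(k^2n^2\log n)$ for the first problem and $O(k^2n^6\log n)$ for the second. That paper also outlines approximation schemes for planar and bounded genus graphs and has separate results on set cover. We do not treat those here.

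The original non-adaptive proof uses two interlocking tables and guesses the center nearest to the root of each subtree. The adaptive proof starts afresh. It assigns each scenario a profile of three parameters, each defined by an optimization over covers, and it needs three cases to describe how the optimal covers of two subtrees help each other. Our proof rests on one deterministic lemma, in which a subtree is summarized by a count and a single mark. Two summaries are combined by adding the counts and keeping the smaller mark. The same recurrence then serves both settings.

\subsection{Related work}

After taking logarithms, the non-adaptive problem at a fixed radius is the maximum coverage problem, which Megiddo, Zemel and Hakimi \cite{MZH} solved on trees. Tamir's algorithm for the $k$-median and related problems \cite{Tamir} solves it in $O(kn^2)$ operations, a factor $k$ fewer than we use per radius. These algorithms optimize over placements and do not compute the adaptive probability. For that quantity we know of no earlier exact algorithm besides the one in \cite{ASY}. Other work on centers for uncertain points, such as \cite{CM,HL}, is concerned with expected distances.

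The ingredients of our proof are classical. Eliminating leaves while recording unmet demands and available centers goes back to Slater \cite{Slater} and to Kariv and Hakimi \cite{KH}. Wang and Zhang \cite[Section 2.1]{WZ} give a compact version that keeps a supply value and a demand value at each vertex. Lemma~\ref{lem:elim} is that rule for centers at vertices, with only the smaller of the two values retained. We prove it in full and claim no novelty for it. It is also standard to run a deterministic bottom-up rule on all inputs at once. Bern, Lawler and Wong \cite{BLW} do so for optimization, and Cohen, Kimelfeld and Sagiv \cite{CKS} for probabilities. The interchange of sums and maxima in such recurrences is surveyed in \cite{AM}. Our contribution is to express both stochastic problems through the family of coverable client sets, so that these tools prove all of Theorem~\ref{thm:main} at once.

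\section{Non-adaptive stochastic $k$-center problem}\label{sec:non}

Fix a radius $r$, and let $\tau(S)$ be the least size of a set that covers $S$. Let $N(r)$ be the largest probability with which a fixed set of at most $k$ centers covers $\tilde V$. Then
\begin{equation}\label{eq:N}
N(r)=\max_{S:\ \tau(S)\le k}\ \prod_{v\in V\setminus S}(1-p_v).
\end{equation}
Indeed, the product equals $P(\tilde V\subseteq S)$. A set of at most $k$ centers succeeds exactly when $\tilde V$ lies in the set $S$ of all vertices it covers, and this $S$ has $\tau(S)\le k$. Conversely, if $\tau(S)\le k$, then a minimum cover of $S$ is an allowed set of centers, and it succeeds whenever $\tilde V\subseteq S$.

\subsection{Exact algorithm for tree metrics}

We first compute $\tau(S)$ for one set $S$, remembering only a count and a mark at each vertex. We then run this computation on all sets $S$ together.

\paragraph{Marks.}
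A \emph{mark} at a vertex is either a \emph{demand} or a \emph{supply}, and has a nonnegative value. A supply $s$ at $x$ stands for a center that is already paid for, and its distance from a vertex $z$ is defined as $d(z,x)+s$. Given a set $C$ of centers, call the centers and the supplies \emph{sources}. A demand $s$ at $x$ is \emph{met} by any source within distance $s$ of $x$. The set $C$ is \emph{feasible} if every demand is met, and the \emph{cost} of the marked tree is the least size of a feasible set.

Initially each vertex of $S$ has a demand $r$, and every other vertex has a supply $\infty$. The feasible sets are then the covers of $S$, so the cost is $\tau(S)$.

\paragraph{Eliminating a leaf.}
Root the tree, and eliminate the non-root vertices in a fixed order, children before parents. When the turn of $y$ comes, it is a leaf. Let $x$ be its parent, put $\ell=d(x,y)$, and perform three operations.
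\begin{enumerate}
\item \emph{Open.} If the mark at $y$ is a demand $s<\ell$, declare $y$ opened and replace its mark by a supply $0$.
\item \emph{Lift.} Delete $y$ and move its mark to $x$. A supply $s$ becomes a supply $s+\ell$, and a demand $s$ becomes a demand $s-\ell$.
\item \emph{Discard.} Of the two marks now at $x$, keep the one of smaller value. A supply wins a tie against a demand. In any other tie, keep the mark that was already at $x$.
\end{enumerate}
After each elimination, every remaining vertex again has exactly one mark.

\begin{lemma}\label{lem:elim}
The opened vertices, together with the root if its final mark is a demand, form a minimum cover of $S$.
\end{lemma}

\begin{proof}
\emph{Opening $y$ lowers the cost by exactly one.} Every source other than a center at $y$ is at distance at least $\ell>s$ from $y$. So every feasible set contains $y$, and the new supply can take the place of that center. Conversely, adding $y$ to a set that is feasible afterwards gives a set that was feasible before.

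\emph{Lifting preserves the cost.} The mark at $y$ is by now a supply or a demand $s\ge\ell$. A center at $y$ can therefore be moved to $x$: it still meets any demand at $y$, and it is no farther from any other vertex. So the cost is attained by a set avoiding $y$. For such sets, feasibility is the same before and after the lift, because $d(z,y)=d(z,x)+\ell$ for every remaining vertex $z\ne y$.

\emph{Discarding preserves the feasible sets.} Let the kept and discarded marks have values $s\le t$, and let $C$ be feasible either before or after the operation. Some source other than the discarded mark lies within distance $s$ of $x$. If the kept mark is a supply, take that supply. If it is a demand, take a source that meets it; this is not the discarded mark, since a supply loses to a demand only when $t>s$. Now, if the discarded mark is a demand, this source meets it. If the discarded mark is a supply, this source is at least as close to every vertex, by the triangle inequality. In both cases $C$ is feasible with and without the discarded mark.

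At the end only the root remains. A smallest feasible set consists of the root if its mark is a demand, and is empty otherwise. Undo the operations one at a time, adding $y$ whenever its opening is undone. By the three statements above, the set remains a smallest feasible set throughout.
\end{proof}

\paragraph{Dynamic programming algorithm.}
Give each remaining vertex $x$ a \emph{block} $X$. Initially $X=\{x\}$, and when a child $y$ of $x$ is eliminated, its block $Y$ is merged into $X$. The blocks partition $V$ and do not depend on $S$. The \emph{state} of $x$ is the pair consisting of the number of opened vertices in $X$ and the mark at $x$.

When $y$ is eliminated, the states $\alpha$ of $x$ and $\beta$ of $y$ determine the new state of $x$, which we write as $\alpha*\beta$. Its mark is given by the three operations. Its count is the sum of the two counts, plus one if $y$ is opened. By induction, the state of $x$ depends only on $S\cap X$. Define
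\begin{equation}\label{eq:W}
W_X(\sigma)=\max_{\substack{R\subseteq X\\ R\text{ gives $x$ the state }\sigma}} w_X(R),
\qquad\text{where}\quad w_X(R)=\prod_{v\in X\setminus R}(1-p_v).
\end{equation}
An empty maximum is $0$.

\paragraph{Initial values.}
For a block $\{v\}$, the state $(0,\text{demand }r)$ has entry $1$, the state $(0,\text{supply }\infty)$ has entry $1-p_v$, and all other entries are $0$.

\paragraph{Computation of $W_{X\cup Y}$.}
A subset of $X\cup Y$ is the union of a unique pair $R\subseteq X$, $R'\subseteq Y$, and its weight is $w_X(R)\,w_Y(R')$. Group these pairs by their states. Since multiplication by nonnegative numbers distributes over maxima, we obtain
\begin{equation}\label{eq:rec}
W_{X\cup Y}(\sigma)=\max_{\alpha*\beta=\sigma}\ W_X(\alpha)\,W_Y(\beta).
\end{equation}

\paragraph{Computing the optimal solution.}
Call a final state of the root \emph{accepting} if it has a supply and count at most $k$, or a demand and count at most $k-1$. By Lemma~\ref{lem:elim}, a set $S$ leads to an accepting state exactly when $\tau(S)\le k$. By (\ref{eq:N}), $N(r)$ is therefore the largest entry $W_V(\sigma)$ with $\sigma$ accepting. If $N(r)>0$, tracing the maximizing pairs in (\ref{eq:rec}) back to the initial values gives an optimal $S$, and Lemma~\ref{lem:elim} applied to $S$ gives the centers. If $N(r)=0$, every choice of centers is optimal.

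\paragraph{Running time complexity.}
A finite mark at $x$ is either a demand $r-d(v,x)$ or a supply $d(v,x)$, where $v\in X$ is the vertex at which it was created. We store it as its kind together with $v$. Including the supply $\infty$, there are at most $2|X|+1$ marks. Counts never decrease, so states with count above $k$ can be omitted. With all distances computed in advance, $\alpha*\beta$ takes constant time. One pass over the pairs $(\alpha,\beta)$ thus evaluates (\ref{eq:rec}) for all $\sigma$ in $O(k^2|X||Y|)$ operations. Any two vertices are brought into a common block exactly once, so the products $|X||Y|$ sum to $\binom n2$. Hence one radius takes $O(k^2n^2)$ operations.

The function $N$ is nondecreasing, depends only on which distances are at most $r$, and equals $1$ at the diameter of the tree. The least $r$ with $N(r)\ge1-\rho$ is therefore one of the distances $d(u,v)$, possibly $0$. We compute and sort these in $O(n^2\log n)$ operations and use binary search, for a total of $O(k^2n^2\log n)$. For rational input, every table entry lies in $[0,1]$ and has a denominator dividing the product of the denominators of the $p_v$. So all numbers have polynomial length. This proves the non-adaptive half of Theorem~\ref{thm:main}.

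\section{Adaptive stochastic $k$-center problem}

At radius $r$, an adaptive choice of centers can succeed exactly when $\tau(\tilde V)\le k$. The probability of this event is
\begin{equation}\label{eq:A}
A(r)=\sum_{S:\ \tau(S)\le k}\ \prod_{v\in S}p_v\prod_{v\in V\setminus S}(1-p_v).
\end{equation}
The sum ranges over the same sets as the maximum in (\ref{eq:N}).

\subsection{Exact algorithm for tree metrics}

Keep the blocks, the states and the operation $*$ of Section~\ref{sec:non}. Now let $W_X(\sigma)$ be the probability that $x$ has state $\sigma$ when $S=\tilde V$.

\paragraph{Initial values.}
For a block $\{v\}$, the state $(0,\text{demand }r)$ has probability $p_v$, and the state $(0,\text{supply }\infty)$ has probability $1-p_v$.

\paragraph{Computation of $W_{X\cup Y}$.}
The states of $x$ and $y$ are functions of $\tilde V\cap X$ and $\tilde V\cap Y$. These sets are independent because the blocks are disjoint. So (\ref{eq:rec}) holds with a sum in place of the maximum:
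\[
W_{X\cup Y}(\sigma)=\sum_{\alpha*\beta=\sigma}W_X(\alpha)\,W_Y(\beta).
\]
By Lemma~\ref{lem:elim}, $A(r)$ is the sum of $W_V(\sigma)$ over the accepting states.

\paragraph{Running time complexity.}
The operation count and the bound on the length of the numbers are unchanged. Like $N$, the function $A$ is nondecreasing, depends only on which distances are at most $r$, and equals $1$ at the diameter. The same binary search finds the least $r$ with $A(r)\ge1-\rho$ in $O(k^2n^2\log n)$ operations. This completes the proof of Theorem~\ref{thm:main}. \qed

\end{document}
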